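# WIDTH VERSUS WEIGHT SIZE FOR SPLIT-COMPLEX NETWORKS APPROXIMATING HOLOMORPHIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many hidden neurons a split-complex network needs in order to approximate holomorphic functions when its output weights are bounded by $B$. For $L$ complex inputs, smoothness $r$ and accuracy $n^{-r}$, the answer is $n^L(1+n/\log(nB))$ up to a factor $\log^2 n$. This is proved for the arctangent sigmoid, and for tanh with a fixed hidden layer. No bounded activation does better with a fixed hidden layer. For polynomially bounded output weights, the exponent $L+1$ is also sharp for tanh with trained hidden weights, whereas fully complex networks attain the exponent $L$.

**Key words:** *Complex-valued neural networks, split-complex activation, holomorphic functions, bounded weights, approximation rate*

## 1. Introduction

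Complex-valued neural networks (CVNNs) are of two main kinds. A fully complex network uses a holomorphic or meromorphic activation [1], which must be unbounded. A split-complex network applies a bounded real function separately to the real and imaginary parts, and so has no singular points.

Zhang and Wu [2] proved the convergence of split-complex backpropagation with momentum. Their Assumption (A2) bounds the output weights by a constant, and the learning rate allowed by their proof decays like the inverse square of that constant. A penalty that enforces bounded weights is studied in [3]. The approximation experiment in [2] has the holomorphic target $z_1^2+z_2^2$, although split neurons are not holomorphic. This raises a question: *can a split network profit from the holomorphy of its target, and how does the profit depend on the constant in (A2)?*

The known rates do not use holomorphy. Extending Mhaskar's theorem [4], Geuchen and Voigtlaender [5] showed that $O(n^{2L})$ complex neurons approximate $C^r$ functions of $L$ complex variables within $n^{-r}$, with no bound on the weights. Sharp Sobolev rates for real tanh networks with fixed hidden layers are given in [6]. Complex and real networks are separated in [7], but for specially constructed activations. Qualitative results for holomorphic networks appear in [8]. Closest in spirit are Oskolkov's work on ridge approximation of harmonic functions in the disc [9], and the theorem in [10] that propagative plane waves need exponentially large coefficients to approximate some Helmholtz solutions.

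We show that holomorphy lowers the exponent from $2L$ to exactly $L+1$ when the output weights are of moderate size. The exponent can be lowered further, down to $L$, only with very large weights, and we determine the rate of exchange. The lower bounds rest on one observation: in a suitable orthonormal system, the coefficients of every real ridge function form geometric progressions with a common ratio of modulus one. We combine this with the ridge polynomials of [11, 12], Sylvester's catalecticant matrices [13], and a determinant argument related to those used for the eluder dimension [14]. The upper bounds use Chebyshev expansions and classical Möbius inversion.

Section 2 sets up the problem, and Section 3 states the theorems. Two explicit targets are treated in Section 4. All proofs are collected in Section 5.

## 2. The Structure of the Network and the Approximation Problem

The network has $L$ inputs, $M$ hidden neurons and one output:

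$$F(z)=v_0+\sum_{j=1}^M v_j\,f_C(\mathbf w_j^{T}z+b_j),\qquad f_C(u)=f(\operatorname{Re}u)+if(\operatorname{Im}u). \tag{1}$$

Here $\mathbf w_j\in\mathbb C^L$, $v_j,b_j\in\mathbb C$, and $f:\mathbb R\to\mathbb R$ is bounded and measurable. This is the model of [2] with biases and, as is usual in approximation theory, a linear output neuron. As in (A2), we restrict only the Euclidean norm of $\mathbf v=(v_1,\dots,v_M)$.

Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb C^L$, each with its uniform probability measure. Norms and inner products of functions are those of $L^2(\mathbb B)$. For $r>0$, the targets form the holomorphic Sobolev class

$$\mathcal H^r=\Big\{h=\sum_{k\ge0}h_k:\ \sum_k(1+k)^{2r}\|h_k\|^2\le1\Big\},$$

where $h_k$ is a homogeneous holomorphic polynomial of degree $k$.

Let $M_f(n,B)$ be the least $M$ such that every $h\in\mathcal H^r$ is within $n^{-r}$ of a network (1) with $\|\mathbf v\|\le B$. All parameters may depend on $h$. Let $M_f^{\rm fix}(n,B)$ be the same quantity when the $\mathbf w_j$ and $b_j$ must be common to all targets. Thus $M_f\le M_f^{\rm fix}$. Put

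$$W(n,B)=n^L\Big(1+\frac{n}{\log(nB)}\Big).$$

A *profile* is a function $\phi(t)=f(wt+b)$ on $[-1,1]$, with $w,b$ real. A *unit* is a function $\phi(\operatorname{Re}\omega^*z)$, where $\omega\in\mathbb S$ and $\omega^*z=\sum_l\bar\omega_lz_l$. The *mass* of a linear combination is the sum of the moduli of its coefficients.

Each hidden neuron is a combination of two units. Conversely, if $f$ has a limit at $+\infty$, each unit is a uniform limit of single neurons, up to an additive constant: let $\operatorname{Im}b_j\to+\infty$.

## 3. Main Results

Two conditions on the bounded function $f$ will be needed.

**(S1):** For some $\psi_0\in(0,\pi/2)$, the functions $f(t)$ and $f(-t)$, $t>0$, extend to bounded holomorphic functions in the sector $|\arg t|<\psi_0$.

**(S2):** $f$ is continuously differentiable and $f'$ is rational.

Condition (S1) holds for tanh, the logistic function, erf, arctan and $t/(1+|t|)$. Condition (S2) holds for arctan. In the theorems, $n\ge n_0$, and the positive constants $c,C,n_0$ depend only on $L,r,f$.

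**Theorem 1** *For every $B\ge1$:*

*(i) $M_f^{\rm fix}(n,B)\ge c\,W(n,B)$;*

*(ii) if (S1) holds, then $M_f(n,B)\ge c\,n^{L+1}/\log^2(nB)$;*

*(iii) if (S2) holds, then $M_f(n,B)\ge c\,W(n,B)$.*

**Theorem 2** *Let $f=\tanh$ or $f=\arctan$, and let $B\ge\max\{1,n^{2L+1-r}\}$. Then*

$$M_f^{\rm fix}(n,B)\le C\,W(n,B)\log^2n .$$

**Theorem 3** *Replace $f_C$ in (1) by the complex function $\tanh u$, or by the bounded function $\bar u/(1+|u|^2)$. Then a fixed hidden layer of at most $Cn^L\log n$ neurons approximates every $h\in\mathcal H^r$ within $n^{-r}$. All weights, biases and hidden outputs on $\mathbb B$ are bounded by $n^C$.*

For example, if $r\ge2L+1$ and $B\ge1$ is constant, then

$$c_B\,n^{L+1}/\log^2n\le M_{\tanh}(n,B)\le C\,n^{L+1}\log n .$$

Bounds of the same order hold for every $r>0$ when $B=n^K$ with $K\ge2L+1$ fixed. Comparison with Theorem 3 shows that a split activation raises the exponent from $L$ to $L+1$. The second activation in that theorem shows that the loss is caused by splitting and not by boundedness.

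If $\log B=n^\kappa$ with $0<\kappa\le1$, then

$$M_{\arctan},\quad M^{\rm fix}_{\arctan},\quad M^{\rm fix}_{\tanh}\qquad\text{all equal}\qquad n^{L+1-\kappa+o(1)} .$$

Hence no training algorithm can bring a network of width $n^{L+1-\kappa}$ to accuracy $n^{-r}$ on all of $\mathcal H^r$ unless its output weights can reach $\exp(cn^\kappa)$ for arctan, or $\exp(cn^{\kappa/2})$ for tanh. For tanh with trained hidden weights we do not know whether $\kappa/2$ can be replaced by $\kappa$.

## 4. Examples

The method also applies to individual targets. We consider a power of one variable and a power of the test function of [2].

**Proposition 1** *Let $f=\tanh$. Fix $K\ge L+3$ and a sufficiently small $\delta>0$. Let $M(h)$ be the least width of a network (1) with $\|\mathbf v\|\le N^K$ that is within $\delta$ of $h/\|h\|$. Then, for large $N$ and with constants independent of $N$:*

*(i) $cN^2/\log^2N\le M(z_1^N)\le CN^2\log N$;*

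*(ii) $cN^{5/2}/\log^2N\le M\big((z_1^2+z_2^2)^N\big)\le CN^{5/2}\log N$, if $L\ge2$.*

Since each lower bound concerns a single function, it cannot be obtained by counting parameters.

## 5. Proofs

Lemmas 1–4 serve the lower bounds and Lemmas 5–6 the upper bounds. The theorems are deduced afterwards.

Write $d_k=\binom{k+L-1}{k}$ and $[\alpha]=|\alpha|!/\alpha!$. Recall that

$$\int_{\mathbb S}|\omega^\alpha|^2=\frac1{d_{|\alpha|}[\alpha]},\qquad \sum_{|\alpha|=k}[\alpha]\,|\omega^\alpha|^2=1\quad(\omega\in\mathbb S). \tag{2}$$

Let $E(\eta)$ be the open elliptical region with foci $\pm1$ and semiaxes $\cosh\eta$, $\sinh\eta$. We use *Bernstein's theorem* [15, Ch. 8]: a function holomorphic and bounded by $A$ in $E(\eta)$ differs on $[-1,1]$ from its Chebyshev partial sum of degree $<Q$ by at most $2Ae^{-Q\eta}/(1-e^{-\eta})$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

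**Lemma 1** *Let $A_a=\sum_j\zeta_j^aX_j$ for $a\in\mathbb Z$, where $|\zeta_j|=1$, $\sum_j\operatorname{rank}X_j\le K$ and $\sum_j\|X_j\|\le\Lambda$. Suppose that a matrix $H$ has at least $D$ singular values $\ge\sigma>0$, and that*

$$\|A_0-H\|_F^2+\sum_{a=1}^m\|A_a\|_F^2\le D\sigma^2/8 .$$

*Then $K\ge D/2$ and $K\log_2(2+2m\Lambda/\sigma)\ge(m+1)D/2$.*

**Proof** Multiplying on the left and right by matrices of norms at most $1/\sigma$ and $1$, we reduce to $H=I_D$ and $\sigma=1$. The first claim follows from $\|A_0-I\|_F^2\ge D-K$.

Put $S=(m+1)D$. The block Toeplitz matrix

$$\mathcal T=(A_{p-q})_{p,q=0}^m=\sum_j(\zeta_j^p\bar\zeta_j^q)_{p,q}\otimes X_j$$

has rank at most $K$. Replace its diagonal blocks by $I$ and the blocks below them by $0$, and call the result $\mathcal U$. Then

$$\det\mathcal U=1,\qquad\|\mathcal U\|\le1+m\Lambda,\qquad\|\mathcal U-\mathcal T\|_F^2\le S/8 .$$

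We may assume $K\le S/2$. The squares of the $S-K$ smallest singular values of $\mathcal U$ sum to at most $S/8$, so their mean is at most $1/4$. The arithmetic–geometric mean inequality gives $1\le(1+m\Lambda)^K2^{-(S-K)}$, which implies the second claim. □

In Lemmas 2–4, $N$ is large and $m=\lceil N/8\rceil$. Let $G_k$ be the Gegenbauer polynomial of degree $k$ and index $L$. Let $\nu$ be the distribution of $\operatorname{Re}\omega^*z$ for $z\in\mathbb B$; its density is proportional to $(1-t^2)^{L-1/2}$. For $k\ge1$ define

$$\Pi(k)=\prod_{l=0}^{2L}(k+l),\qquad \tilde\phi(k)=\Pi(k)\int\phi\,G_k\,d\nu,\qquad \lambda_k=\frac{\sqrt{d_k(k+L)/L}}{G_k(1)\,\Pi(k)} .$$

Since $G_k(1)=\binom{k+2L-1}{k}$, we have $\lambda_k\asymp\lambda_N\le C$ for $m\le k\le2N$. Put $e_\alpha=z^\alpha/\|z^\alpha\|$.

**Lemma 2** *There is an orthonormal system $\{e_{a,\alpha}:0\le a\le m,\ \alpha_1\ge m\}$ with $e_{0,\alpha}=e_\alpha$, whose members with $a\ge1$ are orthogonal to all holomorphic polynomials, such that every unit satisfies*

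$$\langle\phi(\operatorname{Re}\omega^*z),e_{a,\alpha}\rangle=\zeta^a\,\lambda_k\,\tilde\phi(k)\,[\alpha]^{1/2}\,\bar\omega^\alpha,\qquad k=|\alpha| . \tag{3}$$

*Here $\zeta=\omega_1/\bar\omega_1$, and $\zeta=1$ if $\omega_1=0$.*

**Proof** We use three standard facts about ridge polynomials in $\mathbb R^{2L}$ [11, 12]. For $\omega,\xi\in\mathbb S$:

- $G_k(\operatorname{Re}\omega^*z)$ is orthogonal on $\mathbb B$ to all polynomials in $z,\bar z$ of degree $<k$;
- $\langle G_k(\operatorname{Re}\omega^*z),G_k(\operatorname{Re}\xi^*z)\rangle=\frac L{k+L}G_k(\operatorname{Re}\omega^*\xi)$;
- if $q$ is a homogeneous polynomial of degree $k$ in $z,\bar z$, then $\mathcal Rq(z):=\int_{\mathbb S}q(\xi)G_k(\operatorname{Re}\xi^*z)\,d\xi$ agrees with $q$ on $\mathbb S$.

It follows that $\langle\mathcal Rq,\mathcal Rq'\rangle$ equals $\frac L{k+L}\int_{\mathbb S}q\overline{q'}$ when both degrees are $k$, and vanishes when the degrees differ. Expanding $\phi$ in Gegenbauer polynomials gives

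$$\langle\phi(\operatorname{Re}\omega^*z),\mathcal Rq\rangle=\frac{\overline{q(\omega)}}{G_k(1)}\int\phi\,G_k\,d\nu . \tag{4}$$

Moreover $\mathcal Rz^\alpha=z^\alpha$. Indeed, the difference vanishes on $\mathbb S$, so it equals $(1-|z|^2)p$ with $\deg p<|\alpha|$. It is also orthogonal to $p$, so $p=0$.

Let $q_{a,\alpha}=z^\alpha(\bar z_1/z_1)^a$, a homogeneous polynomial of degree $k$ with the same modulus as $z^\alpha$. Under coordinatewise rotations it has the character $(\alpha_1-2a,\alpha_2,\dots,\alpha_L)$, which for fixed $k$ determines $a$ and $\alpha$. For fixed $k$ these polynomials are therefore orthogonal on $\mathbb S$ to each other and, when $a\ge1$, to all holomorphic monomials of degree $k$. Set

$$e_{a,\alpha}=\big(d_k[\alpha](k+L)/L\big)^{1/2}\,\mathcal Rq_{a,\alpha}.$$

The assertions now follow from (2) and (4). □

An *exponential polynomial of order $R$* is a sequence $P(k)=\sum_lP_l(k)\rho_l^k$ with polynomials $P_l$ satisfying $\sum_l(1+\deg P_l)\le R$. For such a sequence, the matrix $(P(p+q))_{p,q}$ has rank at most $R$.

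**Lemma 3** *The following hold on $m\le k\le2N$, uniformly over all profiles $\phi$. Under (S1), for every integer $R\ge1$, the sequence $\tilde\phi(k)$ is within $N^Ce^{-cR}$ of an exponential polynomial of order $CR$. Under (S2), it is an exponential polynomial of order $C$.*

**Proof** Let $T_k,U_k$ be the Chebyshev polynomials, and put $Y_l=\sin^{2l+1}\!\vartheta\;U_{k+L-1}^{(l)}(\cos\vartheta)$. Then

$$Y_0=\sin(k+L)\vartheta,\qquad Y_{l+1}=(2l+1)\cos\vartheta\;Y_l-\sin\vartheta\;Y_l' .$$

Now $G_k$ is a multiple of $U_{k+L-1}^{(L-1)}$, with a factor independent of $k$. Hence $\sin^{2L}\!\vartheta\;G_k(\cos\vartheta)$ is a combination of $\cos(k+l)\vartheta$, $0\le l\le2L$, with coefficients polynomial in $k$. So there are polynomials $Q_l$, depending only on $L$, with

$$\tilde\phi(k)=\Pi(k)\sum_{l=0}^{2L}Q_l(k)\,\phi_{k+l},\qquad\phi_j=\int_0^\pi\phi(\cos\vartheta)\cos j\vartheta\,d\vartheta . \tag{5}$$

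Assume (S2). Then $j\phi_j=\int_0^\pi\phi'(\cos\vartheta)\sin\vartheta\,\sin j\vartheta\,d\vartheta$. The function $\phi'(\cos\vartheta)\sin\vartheta$ is rational in $e^{i\vartheta}$, of bounded degree and without poles on the unit circle. By partial fractions, $j\phi_j$ is an exponential polynomial of bounded order for $j>C$. Since $k+l$ is a factor of $\Pi(k)$, the claim follows from (5).

Assume (S1), and let $\phi(t)=f(wt+b)$ with $w\ne0$; the case $w=0$ is trivial. Let $t_0=\cos\vartheta_0$ be the point of $[-1,1]$ nearest to $-b/w$. On each side of $t_0$, the profile extends holomorphically, with a uniform bound, to the corresponding sector $|\arg(\pm(t-t_0))|<\psi_0$.

Over each of $[0,\vartheta_0]$ and $[\vartheta_0,\pi]$, erect in the upper half-plane an isosceles triangle with base angles $\psi=\psi_0/3$. We have

$$\cos\vartheta-t_0=2\sin\tfrac{\vartheta_0+\vartheta}2\,\sin\tfrac{\vartheta_0-\vartheta}2 .$$

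In the triangles, both arguments $u$ on the right satisfy $|\operatorname{Im}u|\le\tan\psi\cdot\operatorname{dist}(\operatorname{Re}u,\pi\mathbb Z)$. Each sine therefore makes an angle at most $\psi$ with the real axis. Thus $\phi(\cos\vartheta)$ is holomorphic and uniformly bounded in each triangle.

In $\phi_j=\operatorname{Re}\int_0^\pi\phi(\cos\vartheta)e^{ij\vartheta}d\vartheta$, move the path to the slanted sides. A side with real endpoint $\vartheta_*$ contributes $e^{ij\vartheta_*}\Phi(j)$, where

$$\Phi(u)=\int\phi(\cos\vartheta)\,e^{iu(\vartheta-\vartheta_*)}d\vartheta$$

is entire and bounded by $C$ for $|\arg u|\le\psi$. So $\Phi(Nu)$ is bounded on a fixed neighbourhood of $[1/8,3]$. By Bernstein's theorem, $\Phi$ is within $Ce^{-cR}$ of a polynomial of degree $<R$ on $[N/8,3N]$. There are at most four sides, so on this interval $\phi_j$ is within $Ce^{-cR}$ of an exponential polynomial of order $8R$. Now apply (5). □

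Put $\chi(\beta,\gamma)=[\beta][\gamma]/[\beta+\gamma]$. For $F\in L^2(\mathbb B)$ and $0\le a\le m$, define a matrix by

$$H_a(F)_{\beta\gamma}=\frac{\lambda_N}{\lambda_{|\beta+\gamma|}}\,\chi(\beta,\gamma)^{1/2}\,\langle F,e_{a,\beta+\gamma}\rangle,\qquad|\beta|,|\gamma|\le N,\quad\beta_1\ge m .$$

By Vandermonde's identity, the sum of $\chi(\beta,\gamma)$ over pairs with given $\beta+\gamma$ and given $|\beta|$ is at most $1$. Bessel's inequality therefore gives

$$\sum_{a=0}^m\|H_a(F)\|_F^2\le CN\|F\|^2 . \tag{6}$$

**Lemma 4** *For each $\theta>0$ there are $\delta,c>0$ with the following property. Let $h$ be a homogeneous holomorphic polynomial of degree $N$. Suppose $H_0(h)$ has at least $D$ singular values $\ge\sigma$, where $D\sigma^2\ge\theta N$. If $B\ge1$ and a network (1) satisfies $\|\mathbf v\|\le B$ and $\|F-h\|\le\delta$, then*

$$M\ge\frac{cND}{\log^2(NB)}\ \text{ under (S1)},\qquad M\ge cD\Big(1+\frac N{\log(NB)}\Big)\ \text{ under (S2)}.$$

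**Proof** Since $D\le CN^L$, we have $\sigma\ge N^{-C}$, and we may assume $M\le N^C$. For $a\ge1$ we have $H_a(h)=0$. For small $\delta$, (6) gives

$$\|H_0(F)-H_0(h)\|_F^2+\sum_{a=1}^m\|H_a(F)\|_F^2\le D\sigma^2/32 .$$

The constant $v_0$ contributes nothing to $H_a(F)$. By (3), the $j$-th of the $2M$ units, with coefficient $c_j$ and direction $\omega_j$, contributes

$$\zeta_j^a\,\Big(c_j\lambda_N\,\tilde\phi_j(|\beta|+|\gamma|)\,x_\beta x_\gamma\Big)_{\beta,\gamma},\qquad x_\beta=[\beta]^{1/2}\bar\omega_j^\beta,\quad|x_\beta|\le1 .$$

Replace $\tilde\phi_j$ by the exponential polynomial of Lemma 3, and call the matrix in parentheses $X_j$.

Under (S2) nothing changes, and $\operatorname{rank}X_j\le C$. Under (S1) take $R=\lceil C'\log(NB)\rceil$, with $C'$ so large that the squared Frobenius norms of the changes in $H_0(F),\dots,H_m(F)$ sum to at most $D\sigma^2/32$. Then $\operatorname{rank}X_j\le CR$.

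Lemma 1 now applies with $H=H_0(h)$ and $\Lambda\le N^CB$, and with $K\le CM$ or $K\le CMR$ respectively. This gives both bounds. □

We shall twice use *Auerbach's selection*: a compact subset of a $Q$-dimensional space contains at most $Q$ elements of which every element of the subset is a combination with coefficients of modulus at most $1$. To find them, choose in the subset a basis of its span with the largest absolute determinant, and apply Cramer's rule.

**Lemma 5** *For each $N\ge1$ there are at most $d_N$ points $\omega_j\in\mathbb S$ such that the homogeneous parts of every holomorphic polynomial $P$ of degree $\le N$ can be written as*

$$P_k(z)=\sum_jp_{jk}(\omega_j^*z)^k,\qquad\sum_{j,k}|p_{jk}|\le CN^{2L-1}\|P\| .$$

**Proof** Auerbach's selection gives $(\omega^*z)^N=\sum_jc_j(\omega)(\omega_j^*z)^N$ with $|c_j(\omega)|\le1$ for all $\omega\in\mathbb S$. Applying $\sum_l\omega_l\,\partial/\partial z_l$ exactly $N-k$ times yields

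$$(\omega^*z)^k=\sum_jc_j(\omega)(\omega_j^*\omega)^{N-k}(\omega_j^*z)^k .$$

By (2), $P_k(z)=d_k\int_{\mathbb S}P_k(\omega)(\omega^*z)^kd\omega$. Substitution gives $|p_{jk}|\le d_k\sqrt{(k+L)/L}\,\|P_k\|$. Sum over $j,k$ and use the Cauchy–Schwarz inequality. □

Let $1\le p\le N$, and let $V(t)$ be any polynomial with leading term $(2t)^p$. Expanding in $u$ and $\bar u$ shows that

$$u^p=\frac1{2N+1}\sum_{\varpi^{2N+1}=1}\varpi^p\,V(\operatorname{Re}\bar\varpi u). \tag{7}$$

The lower terms of $V$ cancel however large they are, and this is how large weights save neurons. Given $\ell$, we say that a set of profiles *produces degree $p$ with mass $\Lambda$* if some combination of them, of mass at most $\Lambda$, is within $e^{-\ell}$ of such a $V$ on $[-1,1]$.

**Lemma 6** *Let $f=\tanh$ or $\arctan$, $N\ge2$ and $\ell\ge1+\log N$. There are absolute constants $C$ and $K_0\ge2$ such that:*

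*(a) some set of at most $CN\ell$ profiles produces all degrees $1\le p\le N$ with mass $CN^2\ell^3$;*

*(b) if $K_0\ell/N\le\eta\le1$, some set of at most $C\ell^2/\eta$ profiles produces all degrees $N/2<p\le N$ with mass $CN^4e^{N\eta}$.*

**Proof** *Step 1: identities.* Let $1/N\le\eta\le1$ and $s=x+iy=\cosh(\eta+i\vartheta)$, with $y\neq0$. For $t\in[-1,1]$,

$$\log(s-t)=\text{const}-\sum_{k\ge1}\frac2k\,e^{-k(\eta+i\vartheta)}T_k(t).$$

Taking the imaginary part, and differentiating the real part, we get

$$\arctan\frac{t-x}y=\text{const}+\sum_{k\ge1}\frac2k\,e^{-k\eta}\sin(k\vartheta)\,T_k(t), \tag{8}$$

$$\frac{x-t}{(x-t)^2+y^2}=2\sum_{k\ge1}e^{-k\eta}\cos(k\vartheta)\,U_{k-1}(t). \tag{9}$$

With $g(u)=u/(1+u^2)$, the partial fraction expansion of tanh reads $\frac\pi4\tanh\frac{\pi u}2=\sum_{j\text{ odd}}g(u/j)/j$. Since $|g(u)|\le|u|$ for real $u$, inversion with the Möbius function $\mu$ converges absolutely. It gives

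$$\frac{x-t}{(x-t)^2+y^2}=\frac\pi{4y}\sum_{j\text{ odd}}\frac{\mu(j)}j\tanh u_j,\qquad u_j=\frac{\pi(x-t)}{2jy}. \tag{10}$$

The poles of the $j$-th term are $t=x+iljy$ with $l$ odd. If they lie outside $E(\eta')$, where $\eta'\le3$, then

$$|\tanh u_j|\le C\eta'^{-2}\min\{1,|u_j|\}\qquad\text{for }t\in E(2\eta'/3). \tag{11}$$

This is clear when $|u_j|\le1$. Otherwise $j|y|\le C$. The boundaries of the two ellipses are at least $c\eta'^2$ apart, so $u_j$ is at least $c'\eta'^2$ away from the poles of tanh.

*Step 2: a filter.* Choose an even $J$ between $K_1\ell/\eta$ and $2K_1\ell/\eta$, where $K_1$ is a large constant, and put $\Delta=1/(2N+2+J)$. Use the $2J$ nodes

$$\vartheta=(2l+1)\pi/J+a\Delta,\qquad 0\le l<J,\quad a\in\{0,1\}.$$

They satisfy $|\sin\vartheta|\ge1/J$, hence $|y|\ge\eta/J$.

Given $1\le q\le N+1$, put $c_\vartheta=g_ae^{-iq\vartheta}/J$, with numbers $g_0,g_1$ to be chosen. The sum $\sum_\vartheta c_\vartheta e^{ik\vartheta}$ vanishes unless $J$ divides $k-q$. In the range $q\le|k|<q+J$, this leaves $k=q$ and one negative value $k_*$, and $2\Delta\le(q-k_*)\Delta\le1$. Solve $g_0+g_1=1$ and $g_0+g_1e^{i(k_*-q)\Delta}=0$. Then

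$$\sum_\vartheta|c_\vartheta|\le C(N+J),\qquad\sum_\vartheta c_\vartheta e^{ik\vartheta}=\delta_{kq}\quad(q\le|k|<q+J).$$

Sum (8) over the nodes with weights $2ip\,e^{p\eta}c_\vartheta$ and $q=p$, or sum (9) with weights $e^{q\eta}c_\vartheta$ and $q=p+1$. The result is $2T_p$ or $U_p$ respectively, plus a polynomial of lower degree, plus a tail bounded by

$$C(N+J)\sum_{k\ge q+J}k\,e^{-(k-q)\eta}\le CN(N+J)^2e^{-J\eta}\le e^{-\ell}/2 .$$

Both $2T_p$ and $U_p$ have leading term $(2t)^p$.

For arctan we have used $2J$ profiles and mass $CN(N+J)e^{N\eta}$. Taking $\eta=1/N$ proves (a). Taking $K_0\ge2K_1$, so that $J\le N$, proves (b).

*Step 3: part (b) for tanh.* In the weighted sum of (9), substitute (10) and keep only the terms with $j\le K_2\ell$. The half-height of $E(3\eta)$ above $x$ is at most

$$\sinh(3\eta)\,\big(\sin^2\vartheta+\tanh^2(3\eta)\big)^{1/2}\le C(1+J\eta)|y|\le C\ell|y| .$$

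So for a large constant $K_2$, the omitted terms have no poles in $E(3\eta)$. By (11), the omitted part of (10) is bounded on $E(2\eta)$ by $C\eta^{-2}y^{-2}\le CN^6$. By Bernstein's theorem it is within $CN^7e^{-2p\eta}$ of a polynomial of degree $<p$.

After weighting, the additional error is at most $CN^8e^{-N\eta/2}$, which is below $e^{-\ell}/2$ when $K_0$ is large. We have used $CJ\ell$ profiles. Since $1/|y|\le N^2$ and $\ell\le N$, the mass is at most $CN^4e^{N\eta}$.

*Step 4: part (a) for tanh.* Let $\eta=1/N$. By (9),

$$U_p(t)=\frac{e^{(p+1)\eta}}\pi\int_0^\pi\cos((p+1)\vartheta)\,\frac{x-t}{(x-t)^2+y^2}\,d\vartheta ,$$

and the integrand is bounded by $2N^2$. Let $\tau=ce^{-3\ell}$. Restrict the integral to $[\tau,\pi-\tau]$, where $y\ge c'\tau/N$. Substitute (10) and discard the terms with $j>\tau^{-3}$. The total error is at most $CN^2\tau\le e^{-\ell}/2$.

What remains is a superposition, of mass at most $CN\ell^2$, of a compact family of profiles independent of $p$. None of these profiles has a pole in $E(\eta)$. By (11) and Bernstein's theorem, each is within $CN^3e^{-2Q/(3N)}$ of its Chebyshev partial sum of degree $<Q$.

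Apply Auerbach's selection to these partial sums. We obtain at most $Q$ profiles such that every member of the family is within $CQN^3e^{-2Q/(3N)}$ of a combination of them with mass at most $Q$. Taking $Q=\lceil C'N\ell\rceil$ with $C'$ large proves (a). □

**Proof of Theorem 1.** Take $N=\lfloor c_1n\rfloor$. If $h$ is a holomorphic polynomial of degree $\le N$ with $\|h\|=1$, then $(1+N)^{-r}h\in\mathcal H^r$. After rescaling, $h$ is approximated within $((1+N)/n)^r$, with output weights of norm at most $(1+N)^rB$. A small $c_1$ makes this error smaller than any prescribed constant.

For (i), let $\mathcal A=\{\alpha:\alpha_1\ge m,\ |\alpha|\le N\}$ and $D=|\mathcal A|\asymp N^L$. We may assume $M\le N^{L+1}$. For each $\gamma\in\mathcal A$, choose a network $F_\gamma$ on the common hidden layer with $\|F_\gamma-e_\gamma\|\le1/4$. Set

$$A_a=\big(\langle F_\gamma,e_{a,\alpha}\rangle\big)_{\alpha,\gamma\in\mathcal A},\qquad 0\le a\le m.$$

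By (3), $A_a=\sum_{j\le2M}\zeta_j^aX_j$, with $\operatorname{rank}X_j\le1$ and $\sum_j\|X_j\|\le N^CB$. By Bessel's inequality, $\|A_0-I\|_F^2+\sum_{a=1}^m\|A_a\|_F^2\le D/16$. The two conclusions of Lemma 1 give (i).

For (ii) and (iii), by Lemma 4 it suffices to find a homogeneous $h$ of norm $1$ and degree $N$ for which $H_0(h)$ has at least $cN^L$ singular values $\ge cN^{(1-L)/2}$. Take

$$h=d_N^{-1/2}\sum_{|\alpha|=N}\varepsilon_\alpha e_\alpha,$$

with $\varepsilon_\alpha$ independent and uniform on the unit circle. Let $H$ consist of the rows of $H_0(h)$ with $N/4\le|\beta|\le3N/4$, and let $\sigma_l$ be its singular values. By (2),

$$\sum_{|\gamma|=N-|\beta|}\chi(\beta,\gamma)=d_N/d_{|\beta|}.$$

Thus row $\beta$ has squared norm $1/d_{|\beta|}$. Likewise column $\gamma$ has squared norm at most $1/d_{|\gamma|}$, and it vanishes unless $N/4\le|\gamma|\le3N/4$. There are $d_{p-m}\ge cd_p$ rows with $|\beta|=p$, so $\sum_l\sigma_l^2\ge cN$.

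Next,

$$\sum_l\sigma_l^4=\sum_{\beta,\beta',\gamma,\gamma'} H_{\beta\gamma}\overline{H_{\beta'\gamma}}H_{\beta'\gamma'}\overline{H_{\beta\gamma'}} .$$

A term has mean zero unless $\beta=\beta'$ or $\gamma=\gamma'$. The mean of the sum is therefore at most $2\sum_{N/4\le p\le3N/4}1/d_p\le CN^{2-L}$. Fix phases for which the sum obeys this bound.

The matrix $H$ has at most $CN^L$ singular values. For small $c_2$, those below $c_2N^{(1-L)/2}$ contribute at most half of $\sum_l\sigma_l^2$. By the Cauchy–Schwarz inequality, the number of the others is at least $(cN/2)^2/(CN^{2-L})\ge c'N^L$. The singular values of $H_0(h)$ dominate those of $H$, which completes the proof. □

**Proof of Theorem 2.** Let $\ell=(r+2L+1)\log n$, and let $N_*$ be the least power of two with $N_*\ge2^{1/r}n$. Discarding the degrees above $N_*$ changes $h$ by at most $n^{-r}/2$. The constant term goes into $v_0$. Divide the remaining degrees into blocks $(N/2,N]$ for $N=2,4,\dots,N_*$, adding degree $1$ to the first block. The block with index $N$ has norm at most $CN^{-r}$.

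To each block apply Lemma 5, then (7), then Lemma 6. This uses $CN^L$ directions $\varpi\omega_j$, each carrying the profiles of Lemma 6. None of these units depends on $h$. The errors sum to at most $Cn^{2L-1}e^{-\ell}=o(n^{-r})$. By the last remark of Section 2, each unit can be replaced by one neuron with an arbitrarily small further error. It remains to count the neurons and bound $\mathbf v$.

*Case $\log B\le2K_0\ell$.* Use Lemma 6(a) for all blocks. The total mass is at most

$$\Lambda=C\ell^3\sum_NN^{2L+1-r}\le C\ell^4B .$$

Because of the averaging in (7), each coefficient in block $N$ has modulus at most $\Lambda/N$. Repeat each neuron of that block $N_*/N$ times and divide its coefficient equally among the copies. All coefficients now have modulus at most $\Lambda/n$, so $\|\mathbf v\|^2\le\Lambda^2/n\le B^2$ for large $n$. The width is at most

$$C\ell\sum_NN^LN_*\le Cn^{L+1}\log n\le CW(n,B)\log^2n .$$

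*Case $\log B>2K_0\ell$.* Put $b=\frac12\log B$. Use Lemma 6(a) for $N<K_0\ell$, and Lemma 6(b) with $\eta=\min\{1,b/N\}$ for the other blocks. The width is at most

$$C\ell^{L+2}+C\ell^2\sum_NN^L(1+N/b)\le CW(n,B)\log^2n .$$

The mass is at most $Cn^{2L+3}\sqrt B$. This is at most $B$ for large $n$, because $\sqrt B\ge n^{4L+2}$. □

**Proof of Theorem 3.** Truncate $h$ at $N=N_*$ and apply Lemma 5. Let $J=\lceil C'N\log n\rceil$, and let $s$ run over $e^{1/N}$ times the $J$-th roots of unity. For $|u|\le1$ and $0\le p\le N$,

$$\frac1J\sum_s\frac{s^{p+1}}{s-u}=\frac{u^p}{1-u^Je^{-J/N}}=u^p+O(n^{-C'}).$$

The number $v=s-u$ satisfies $1/N\le|v|\le3$. For small $\tau>0$,

$$\frac1v=\tau\tanh\Big(\tau v+\frac{i\pi}2\Big)+O(\tau^2),\qquad\frac1v=\frac1\tau\cdot\frac{\overline{v/\tau}}{1+|v/\tau|^2}+O(\tau^2N^3).$$

Take $C'$ large and $\tau=n^{-C'}$, and substitute $u=\omega_j^*z$. This gives at most $d_NJ\le Cn^L\log n$ neurons with the required accuracy and bounds. □

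**Proof of Proposition 1.** For $h=z_1^N/\|z_1^N\|$, the matrix $H_0(h)$ has $N-m+1$ entries equal to $1$, in distinct rows and columns, and no other nonzero entries. Lemma 4 gives the lower bound in (i). The upper bound follows from (7) and Lemma 6(a) with $\ell=C\log N$. The mass is at most $CN^{L/2+2}\log^3N$.

For (ii), a unitary change of variables turns the normalized target into $h=e_\alpha$ with $\alpha=(N,N,0,\dots,0)$. We use Lemma 4 with degree $2N$. The nonzero entries of $H_0(h)$ lie in distinct rows and columns, and their squares are

$$\chi(\beta,\alpha-\beta)=\binom{|\beta|}{\beta_1}\binom{2N-|\beta|}{N-\beta_1}\Big/\binom{2N}N .$$

By Stirling's formula this is at least $cN^{-1/2}$ when $N/3\le\beta_1\le2N/3$ and $|\beta_1-\beta_2|\le\sqrt N$. So we may take $D\asymp N^{3/2}$ and $\sigma^2\asymp N^{-1/2}$, which gives the lower bound.

For the upper bound, let $\varpi$ run over the $J$-th roots of unity, and let $P_\varpi$ be $(z_1+\varpi z_2)^{2N}$ divided by its norm. By (2),

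$$\Big\|h-\frac{2^N}{J}\binom{2N}N^{-1/2}\sum_\varpi\bar\varpi^NP_\varpi\Big\|^2=\sum_{l\ne0}\binom{2N}{N+lJ}\Big/\binom{2N}N\le2\sum_{l\ge1}e^{-l^2J^2/(2N)} .$$

This is at most $\delta^2/4$ for $J=\lceil C\sqrt N\rceil$. Approximating each $P_\varpi$ as in (i) uses $CN^{5/2}\log N$ neurons in all, with mass at most $N^{L+3}$. □
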